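\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{Minimax Consistent Release of Arbitrary Finite Queries under Approximate Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
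\maketitle

\begin{abstract}
We consider a query with finitely many possible answers, released through a differentially private mechanism whose output must itself be a possible answer. For a single counting query, Rassouli and Varasteh found the smallest worst-case probability of error under $(\epsilon,\delta)$-differential privacy. It equals $1-\delta$ times its value under pure privacy. We prove that this identity holds for every finite query, whatever its adjacency graph. An optimal mechanism is always obtained by reporting the truth with probability $\delta$ and running an optimal pure mechanism otherwise. The result extends to input-dependent accuracy targets, pair-dependent privacy parameters, and $f$-differential privacy. Its proof prunes a dual solution in the manner of Lov\'asz's flame theorem.

We then obtain the exact optimum and an explicit optimal mechanism for bounded sums of any sensitivity, for any number of simultaneous counts, and for histograms whose total exceeds an explicit threshold. For a single count under pure privacy, we also enlarge the known range of parameters in which all optimal mechanisms have full rank.
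\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dwork} limits the influence that one record can have on the distribution of a published statistic. When the statistic is discrete, its recipient often needs an output of the same type: an integer in the right range, a table with the right total, or a name from a given list. A release with this property is called \emph{consistent}. A basic measure of its quality is the probability of a wrong report on the least favorable input.

Optimal mechanisms are best understood under pure privacy. For one count, the geometric mechanism is universally optimal for Bayesian users \cite{ghosh} and for minimax users \cite{gupte}, while \cite{brenner} shows that universal optimality fails for sums and histograms. In \cite{cormode}, the authors construct the most accurate count mechanism among those with equal diagonal entries. The authors of \cite{alvim} describe a general query by a graph on its answers, and solve the problem for distance-regular graphs and a class of vertex-transitive graphs. In \cite{elsalamouny}, optimality is studied for arbitrary queries over a restricted region of priors.

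Beyond pure privacy, exact results concern particular graphs or particular classes of mechanisms. In \cite{holohan}, the authors find the optimal mechanism for a categorical record, which corresponds to the complete graph. Additive noise is optimized in \cite{geng} and, under $f$-DP, in \cite{awan}. Modular noise is optimized under probabilistic DP in \cite{kadam}. The closest work is that of Rassouli and Varasteh \cite[Theorem~1]{rv}, who treat one count with $M$ possible values, i.e., a path. They prove that the minimax error is $(1-\delta)(1-\alpha_M(\epsilon))$ for an explicit $\alpha_M(\epsilon)$, that a mixture of the identity and a cyclic exponential kernel attains it, and that all optimizers have certain entries in common. Their converse follows tight constraints from the two ends of the path to its middle.

This paper shows that the factor $1-\delta$ and the mixture structure hold on every graph. For a single pair of inputs, one may expect this from the fact that the extremal $(\epsilon,\delta)$-DP mechanism discloses its input with probability $\delta$ \cite{kov}. With more inputs, however, a private mechanism need not contain any pure component, since two of its rows can have disjoint supports. Moreover, the optimum is in general not determined by a single central row, as it is on a path (Section~\ref{sec:num}). We therefore compare the pure and approximate problems without solving either. The tool is an analogue, for networks with gains and signed supplies, of Lov\'asz's theorem on subgraphs that preserve rooted connectivity \cite{lovasz}. The vertex-by-vertex pruning that we use to prove it is modeled on Jo\'o's algorithm for the fractional form of that theorem \cite{joo}.

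We present two theorems. Theorem~\ref{thm:main} is the reduction from approximate to pure privacy. Theorem~\ref{thm:closed} solves the remaining pure problem for sums, simultaneous counts, and large histograms, and describes their optimizers. The optimal value and the canonical mechanism of \cite{rv} are the case of one count of sensitivity one.

\textbf{Notation.} We write $[m:n]\triangleq\{m,\ldots,n\}$ and $(x)^+\triangleq\max\{x,0\}$. The identity matrix, the all-one vector, and the $a$th unit vector are $\bI$, $\one$, and $\be_a$. Vector inequalities are entrywise, and $\vee$ and $\wedge$ denote the entrywise maximum and minimum. For a square matrix $\bP=[p_{i,j}]$, row $i$ is $P_i$ and column $j$ is $\bp^j$. We set $P_i(\cU)\triangleq\sum_{j\in\cU}p_{i,j}$ and $\gamma(\bP)\triangleq\min_jp_{j,j}$.

\section{Preliminaries}

\subsection{Finite query}
Let a query take values in a set $\cM$ of size $M\geq2$. Two distinct answers $i,k\in\cM$ are \emph{adjacent} if they arise from some pair of neighboring datasets. This defines the \emph{adjacency graph} $G$, whose shortest-path distance is denoted by $d$. As in \cite{rv}, a \emph{mechanism} acts on the value of the query. It is a row-stochastic matrix $\bP$ indexed by $\cM\times\cM$, and $p_{i,j}$ is the probability of reporting $j$ when the answer is $i$.

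\subsection{Differential privacy}
For $\epsilon\geq0$ and $\delta\in[0,1)$, a mechanism is $(\epsilon,\delta)$-DP if $P_i(\cU)\leq e^\epsilon P_k(\cU)+\delta$ for all adjacent $i,k$ and all $\cU\subseteq\cM$. It is $\epsilon$-DP, or \emph{pure}, if this holds with $\delta=0$. We allow the following more general requirement.

\begin{definition}
A \emph{specification} $\cC$ is a possibly infinite family of quadruples $t=(i_t,k_t,\epsilon_t,\delta_t)$ with distinct $i_t,k_t\in\cM$, $\epsilon_t\geq0$, and $\delta_t\in[0,1]$. The set $\cS(\cC)$ consists of the mechanisms satisfying
\begin{equation}\label{eq:spec}
P_{i_t}(\cU)\leq e^{\epsilon_t}P_{k_t}(\cU)+\delta_t,\quad\forall t\in\cC,\ \cU\subseteq\cM.
\end{equation}
For $\delta\in[0,1)$, the specification $\cC^\delta$ is obtained by replacing every $\delta_t$ with $\delta+(1-\delta)\delta_t$.
\end{definition}

If $\cC$ expresses $\epsilon$-DP on $G$, then $\cC^\delta$ expresses $(\epsilon,\delta)$-DP on $G$. Specifications also cover $f$-DP, which for a symmetric trade-off function $f$ is equivalent to $(\epsilon,\delta_f(\epsilon))$-DP for all $\epsilon\geq0$, with a profile $\delta_f$ determined by $f$ \cite{drs}.

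Define the linear forms $\ell_t(\bc)\triangleq c_{i_t}-e^{\epsilon_t}c_{k_t}$ on $\mathbb{R}^{\cM}$. Choosing the worst set $\cU$ shows that \eqref{eq:spec} is equivalent to
\begin{equation}\label{eq:cols}
\sum_{j\in\cM}\bigl(\ell_t(\bp^j)\bigr)^+\leq\delta_t,\quad\forall t\in\cC.
\end{equation}

\section{Problem statement}

Under an input distribution $\bw$, a mechanism $\bP$ errs with probability $1-\sum_jw_jp_{j,j}$. The maximum of this quantity over $\bw$ is $1-\gamma(\bP)$. Our object of study is therefore
\begin{equation}\label{eq:problem}
p_e^*(\cC)\triangleq1-\max_{\bP\in\cS(\cC)}\gamma(\bP).
\end{equation}
The set $\cS(\cC)$ is compact and convex, and it contains every mechanism with identical rows, so the maximum exists. Let $\mathcal{P}_{\mathrm{opt}}(\cC)$ be the set of maximizers. When $\cC$ expresses $(\epsilon,\delta)$-DP on $G$, we write $p_e^*(G,\epsilon,\delta)$.

A designer may also want different accuracies on different inputs. We therefore ask, more generally, which lower bounds on the diagonal of $\bP$ can be met simultaneously.

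\section{Optimal solutions}

We begin with two lemmas on the function that appears in the dual problem. For a finite specification $\cC$, a vector $\by\in\mathbb{R}^{\cM}$, and multipliers $\mu=(\mu_t)_{t\in\cC}\geq0$, define
\begin{equation}\label{eq:Phi}
\Phi_\mu(\bc)\triangleq\by^T\bc+\sum_{t\in\cC}\mu_t\bigl(\ell_t(\bc)\bigr)^+,\quad\bc\geq0.
\end{equation}
The entries of $\by$ may have either sign.

\begin{lemma}\label{lem:sub}
For all $\bb,\bc\geq0$,
\[
\Phi_\mu(\bb\vee\bc)+\Phi_\mu(\bb\wedge\bc)\leq\Phi_\mu(\bb)+\Phi_\mu(\bc).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sub}.
\end{proof}

Suppose that $\Phi_\mu(\bc)\geq0$ for all $\bc\geq0$, and let
\begin{equation}\label{eq:W}
W_j\triangleq\min\{\Phi_\mu(\bc)\mid\bc\geq0,\ c_j=1\}\geq0.
\end{equation}
This minimum is attained, because it is the value of a feasible linear program (LP) that is bounded below. Since $\Phi_\mu$ is positively homogeneous and nonnegative,
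\begin{equation}\label{eq:Wbound}
\Phi_\mu(\bc)\geq W_jc_j,\quad\forall\bc\geq0,\ j\in\cM.
\end{equation}
Taking $\bc=\be_j$ gives $y_j+\sum_{t:i_t=j}\mu_t\geq W_j$. The next lemma lowers the multipliers until all of these inequalities are equalities, without losing \eqref{eq:Wbound}. It corresponds to Lov\'asz's theorem that a rooted digraph has a spanning subgraph which preserves every connectivity from the root, and in which each in-degree equals that connectivity \cite{lovasz}.

\begin{lemma}\label{lem:prune}
Let $\cC$ be finite with $\epsilon_t>0$ for all $t$, and let $\Phi_\mu$ be nonnegative. Suppose that some stochastic matrix $\bQ$ satisfies
\begin{equation}\label{eq:tightcols}
\Phi_\mu(\bq^j)=W_jq_{j,j},\quad\forall j\in\cM.
\end{equation}
Then there is $\nu$ with $0\leq\nu\leq\mu$ such that, for every $j\in\cM$,
\begin{align}
\Phi_\nu(\bc)&\geq W_jc_j,\quad\forall\bc\geq0,\label{eq:nu1}\\
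y_j+\sum_{t:\,i_t=j}\nu_t&=W_j.\label{eq:nu2}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:prune}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every finite set $\cM$, every specification $\cC$, and every $\delta\in[0,1)$,
\begin{equation}\label{eq:law}
p_e^*(\cC^\delta)=(1-\delta)\,p_e^*(\cC),
\end{equation}
and this value is attained by
\begin{equation}\label{eq:mix}
\bP^*=(1-\delta)\bQ^*+\delta\bI
\end{equation}
for any $\bQ^*\in\mathcal{P}_{\mathrm{opt}}(\cC)$. In addition, the following hold.
\begin{enumerate}
\item Let $\bx\in[0,1]^{\cM}$. There is a $\bP\in\cS(\cC^\delta)$ with
\begin{equation}\label{eq:target}
p_{j,j}\geq\delta+(1-\delta)x_j,\quad\forall j\in\cM,
\end{equation}
if and only if there is a $\bQ\in\cS(\cC)$ with $q_{j,j}\geq x_j$ for all $j$.
\item The set of inputs $j$ such that $p_{j,j}=1-p_e^*(\cC^\delta)$ for all $\bP\in\mathcal{P}_{\mathrm{opt}}(\cC^\delta)$ does not depend on $\delta$.
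\end{enumerate}
\end{theorem}

\begin{proof}
We prove statement 1 first, since the other claims follow from it.

\textbf{The mixture is feasible.} Let $\bQ\in\cS(\cC)$ and $\bP=(1-\delta)\bQ+\delta\bI$. For all $t$ and $\cU$,
\begin{align*}
P_{i_t}(\cU)&\leq\delta+(1-\delta)\bigl(e^{\epsilon_t}Q_{k_t}(\cU)+\delta_t\bigr)\\
&\leq e^{\epsilon_t}P_{k_t}(\cU)+\delta+(1-\delta)\delta_t.
\end{align*}
Hence $\bP\in\cS(\cC^\delta)$, which proves the ``if'' part.

\textbf{The converse for finite specifications.} Let $\bP\in\cS(\cC^\delta)$ satisfy \eqref{eq:target}. Assume for now that $\cC$ is finite and that every $\epsilon_t$ is positive. For $\bw\geq0$, let
\begin{equation}\label{eq:V}
V(\bw)\triangleq\max_{\bQ\in\cS(\cC)}\sum_jw_jq_{j,j}.
\end{equation}
The real vectors that lie below the diagonal of some $\bQ\in\cS(\cC)$ form a closed, convex, downward closed set. A point outside this set is strictly separated from it by a nonnegative vector. It therefore suffices to show that
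\begin{equation}\label{eq:goal}
\bw^T\bx\leq V(\bw),\quad\forall\bw\geq0.
\end{equation}

Fix $\bw\geq0$. Problem \eqref{eq:V} becomes a feasible and bounded LP when a variable is introduced for each positive part in \eqref{eq:cols}. Assign multipliers $\by$ to the equations $\sum_j\bq^j=\one$ and $\mu\geq0$ to the constraints \eqref{eq:cols}. Strong duality gives
\begin{align*}
V(\bw)=\min_{\by,\ \mu\geq0}\Bigl\{&\by^T\one+\sum_t\mu_t\delta_t\\
&+\sum_j\sup_{\bc\geq0}\bigl(w_jc_j-\Phi_\mu(\bc)\bigr)\Bigr\}.
\end{align*}
By homogeneity, each supremum is $0$ or $+\infty$. An optimal pair $(\by,\mu)$ thus satisfies $\Phi_\mu(\bc)\geq w_jc_j$ for all $j$ and $\bc\geq0$, and
\begin{equation}\label{eq:dualvalue}
V(\bw)=\by^T\one+\sum_t\mu_t\delta_t.
\end{equation}
In particular, $\Phi_\mu$ is nonnegative and $W_j\geq w_j$. If $\bQ$ attains the maximum in \eqref{eq:V}, then \eqref{eq:Wbound} and \eqref{eq:cols} give
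\begin{align*}
V(\bw)&\leq\sum_jW_jq_{j,j}\leq\sum_j\Phi_\mu(\bq^j)\\
&\leq\by^T\one+\sum_t\mu_t\delta_t=V(\bw).
\end{align*}
The second inequality holds term by term, so \eqref{eq:tightcols} follows. Let $\nu$ be given by Lemma~\ref{lem:prune}. Summing \eqref{eq:nu2} over $j$ yields
\begin{equation}\label{eq:mass}
\by^T\one+\sum_t\nu_t=\sum_jW_j.
\end{equation}

We now apply $\Phi_\nu$ to the columns of $\bP$:
\begin{align}
&\delta\sum_jW_j+(1-\delta)\sum_jW_jx_j\nonumber\\
&\quad\leq\sum_j\Phi_\nu(\bp^j)\label{eq:c1}\\
&\quad\leq\by^T\one+\sum_t\nu_t\bigl(\delta+(1-\delta)\delta_t\bigr)\label{eq:c2}\\
&\quad=\delta\sum_jW_j+(1-\delta)\Bigl(\by^T\one+\sum_t\nu_t\delta_t\Bigr).\label{eq:c3}
\end{align}
Here \eqref{eq:c1} uses \eqref{eq:target} and \eqref{eq:nu1}, \eqref{eq:c2} uses \eqref{eq:cols} for $\cC^\delta$, and \eqref{eq:c3} uses \eqref{eq:mass}. Cancel the first term and divide by $1-\delta$. Since $\bx\geq0$, $w_j\leq W_j$, and $\nu\leq\mu$, we obtain from \eqref{eq:dualvalue} that
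\[
\bw^T\bx\leq\sum_jW_jx_j\leq\by^T\one+\sum_t\nu_t\delta_t\leq V(\bw).
\]
This is \eqref{eq:goal}.

\textbf{The converse in general.} Let $\cC$ be arbitrary. For a finite $\mathcal{F}\subseteq\cC$ and $\eta>0$, let $\mathcal{F}_\eta$ be obtained from $\mathcal{F}$ by adding $\eta$ to each $\epsilon_t$. Then $\bP\in\cS((\mathcal{F}_\eta)^\delta)$. By the previous step, the compact set
\[
\{\bQ\in\cS(\mathcal{F}_\eta)\mid q_{j,j}\geq x_j\ \forall j\}
\]
is nonempty. The intersection of finitely many such sets contains another one, obtained from the union of the families $\mathcal{F}$ and the least $\eta$. All of these sets therefore have a common member $\bQ$. Letting $\eta\to0$ in each constraint shows that $\bQ\in\cS(\cC)$. This completes statement 1.

\textbf{The optimal value.} The mixture \eqref{eq:mix} is feasible, so $p_e^*(\cC^\delta)\leq(1-\delta)p_e^*(\cC)$. In particular, any $\bP\in\mathcal{P}_{\mathrm{opt}}(\cC^\delta)$ has all diagonal entries at least $\delta$. Statement 1 then provides a $\bQ\in\cS(\cC)$ with
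\begin{equation}\label{eq:rescale}
1-q_{j,j}\leq\frac{1-p_{j,j}}{1-\delta},\quad\forall j\in\cM.
\end{equation}
Hence $p_e^*(\cC)\leq p_e^*(\cC^\delta)/(1-\delta)$. This proves \eqref{eq:law} and the optimality of \eqref{eq:mix}.

\textbf{Proof of statement 2.} Suppose that $\bP\in\mathcal{P}_{\mathrm{opt}}(\cC^\delta)$ has $1-p_{j,j}<p_e^*(\cC^\delta)$. The matrix $\bQ$ in \eqref{eq:rescale} is then optimal for $\cC$ and has $1-q_{j,j}<p_e^*(\cC)$. Conversely, \eqref{eq:mix} turns such a $\bQ$ into such a $\bP$. The set in question is therefore the same for $\delta$ as for $0$.
\end{proof}

\begin{corollary}\label{cor:graph}
For every adjacency graph $G$, $\epsilon\geq0$, and $\delta\in[0,1)$,
\begin{equation}\label{eq:graphlaw}
p_e^*(G,\epsilon,\delta)=(1-\delta)\,p_e^*(G,\epsilon,0).
\end{equation}
More generally, let a profile $\delta_f(\cdot)$ have infimum $\delta<1$. Its minimax error is $1-\delta$ times that of the profile $(\delta_f(\cdot)-\delta)/(1-\delta)$.
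\end{corollary}
\begin{proof}
Apply \eqref{eq:law} to the specification that imposes $\epsilon$-DP, or the rescaled profile, on every ordered pair of adjacent answers.
\end{proof}

\section{Practical considerations}

By Corollary~\ref{cor:graph}, one LP for pure privacy gives an optimal mechanism for all $\delta$. For several common queries, this LP can be solved explicitly.

Let $G$ be connected, put $\rho\triangleq e^{-\epsilon}$, and define
\begin{equation}
S(i)\triangleq\sum_{j\in\cM}\rho^{d(i,j)},\qquad\alpha_G(\epsilon)\triangleq\frac{1}{\max_iS(i)}.
\end{equation}
We call a maximizer of $S$ a \emph{center}. We consider two families of queries, whose answers are integer vectors.

A \emph{box query} has range $\cM=\prod_{a=1}^K[1:M_a]$, and distinct $i,k$ are adjacent when $i-k\in\cB$. The set $\cB\subseteq\mathbb{Z}^K$ contains the unit vectors and is \emph{solid}: if $u\in\cB$, $v\in\mathbb{Z}^K$, and $|v_a|\leq|u_a|$ for all $a$, then $v\in\cB$. Let $N(u)$ be the least number of elements of $\cB$, with repetition, that sum to $u$. The main examples are as follows.
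\begin{itemize}
\item A sum of sensitivity $\Delta$ has $K=1$, $\cB=[-\Delta:\Delta]$, and $N(u)=\lceil|u|/\Delta\rceil$.
\item A list of $K$ counts, all of which one record can affect, has $\cB=\{-1,0,1\}^K$ and $N(u)=\|u\|_\infty$.
\item A vector of $\ell_1$-sensitivity $\Delta$ has $N(u)=\lceil\|u\|_1/\Delta\rceil$.
\end{itemize}
Following \cite{rv}, we wrap each coordinate around a cycle. With $d_m(u,v)\triangleq\min\{|u-v|,m-|u-v|\}$, set
\begin{equation}\label{eq:wrap}
\tilde d(i,j)\triangleq N\bigl(d_{M_1}(i_1,j_1),\ldots,d_{M_K}(i_K,j_K)\bigr).
\end{equation}

A \emph{histogram query} with $n$ records and $K$ categories has range $\cM=\{i\in\mathbb{Z}^K\mid i\geq0,\ \sum_ai_a=n\}$. Adjacent histograms differ by $\be_a-\be_b$ for some $a\neq b$, so that $d(i,j)=\frac12\|i-j\|_1$. A histogram is \emph{balanced} if any two of its entries differ by at most one. The case $K=2$ is a single count. For $K\geq3$, the range is a simplex and the coordinates cannot be wrapped separately. We instead use the following lemma, which allows all missing probability to be placed on one output.

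\begin{lemma}\label{lem:hist}
Every balanced histogram $r$ is a center. If $K\geq3$, $\epsilon>0$, and
\begin{equation}\label{eq:n0}
n\geq2K^2+\frac{2K^3}{\epsilon}\ln\Bigl(1+\frac{8(K+1)}{\epsilon}\Bigr),
\end{equation}
then $c_i\triangleq\rho^{d(i,r)}+S(r)-S(i)$ satisfies $c_i\geq\rho c_k$ for all adjacent $i,k$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hist}.
\end{proof}

\begin{theorem}\label{thm:closed}
For every connected $G$, with $\alpha\triangleq\alpha_G(\epsilon)$,
\begin{equation}\label{eq:packing}
p_e^*(G,\epsilon,\delta)\geq(1-\delta)(1-\alpha).
\end{equation}
In addition, the following hold.
\begin{enumerate}
\item For every box query and all $\epsilon\geq0$ and $\delta\in[0,1)$, equality holds in \eqref{eq:packing}. We have $1/\alpha=\sum_je^{-\epsilon\tilde d(i,j)}$ for any $i$, and an optimal mechanism is
\begin{equation}\label{eq:boxmech}
\bP^*=(1-\delta)\alpha\bigl[e^{-\epsilon\tilde d(i,j)}\bigr]+\delta\bI.
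\end{equation}
\item For every histogram query with $K\geq3$ and $\epsilon>0$ that satisfies \eqref{eq:n0}, equality holds in \eqref{eq:packing} for all $\delta\in[0,1)$. For a balanced $r$, we have $\alpha=1/S(r)$, and $(1-\delta)\bQ+\delta\bI$ is optimal, where
\begin{equation}\label{eq:histmech}
q_{i,j}=\begin{cases}\alpha\rho^{d(i,j)},&j\neq r,\\ \alpha\rho^{d(i,r)}+1-\alpha S(i),&j=r.\end{cases}
\end{equation}
\item Whenever equality holds in \eqref{eq:packing}, every optimizer has $p_{j,j}=\delta+(1-\delta)\alpha$ for all $j$. If also $\delta=0$, then $p_{i,j}=\alpha\rho^{d(i,j)}$ whenever $i$ lies on a shortest path from a center to $j$.
\item For a single count with $\delta=0$ and $\epsilon>0$, every optimizer has full rank if $(1+e^{-\epsilon})\alpha>\frac12$. This holds for all $M$ when $\epsilon\geq\ln2$, and for all $\epsilon>0$ when $M\leq4$.
\end{enumerate}
\end{theorem}

\begin{proof}
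We start from the usual row-sum bound for pure privacy \cite{alvim,cormode}. Let $\bQ$ be $\epsilon$-DP and let $r$ be a center. Applying the privacy constraint along a shortest path gives $q_{r,j}\geq\rho^{d(r,j)}q_{j,j}$. Hence
\begin{equation}\label{eq:rowsum}
1=\sum_jq_{r,j}\geq\sum_j\rho^{d(r,j)}q_{j,j}\geq\frac{\gamma(\bQ)}{\alpha}.
\end{equation}
Together with \eqref{eq:graphlaw}, this proves \eqref{eq:packing}. For statements 1 and 2, Theorem~\ref{thm:main} shows that it is enough to exhibit an $\epsilon$-DP mechanism with $\gamma(\bQ)\geq\alpha$.

\textbf{Proof of statement 1.} We first check that $d(i,j)=N(j-i)$. The steps of any path lie in $\cB$, so $d(i,j)\geq N(j-i)$. Conversely, let $j-i=u^{(1)}+\cdots+u^{(m)}$ with $u^{(s)}\in\cB$. Since $|j_a-i_a|\leq\sum_s|u^{(s)}_a|$, we can write $j_a-i_a=\sum_sv^{(s)}_a$, where each integer $v^{(s)}_a$ is zero or has the sign of $j_a-i_a$, and $|v^{(s)}_a|\leq|u^{(s)}_a|$. Then $v^{(s)}\in\cB$. These steps are monotone in each coordinate, so they lead from $i$ to $j$ inside the box. Thus $d(i,j)\leq m$.

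Let $i,k$ be adjacent. For every $j$ and $a$,
\[
|d_{M_a}(i_a,j_a)-d_{M_a}(k_a,j_a)|\leq|i_a-k_a|.
\]
By solidity, the arguments of $N$ in $\tilde d(i,j)$ and $\tilde d(k,j)$ differ by an element of $\cB$. Therefore $|\tilde d(i,j)-\tilde d(k,j)|\leq1$. By cyclic symmetry, $Z\triangleq\sum_j\rho^{\tilde d(i,j)}$ does not depend on $i$. It follows that $[\rho^{\tilde d(i,j)}]/Z$ is an $\epsilon$-DP mechanism with diagonal entries $1/Z$, and \eqref{eq:rowsum} gives $1/Z\leq\alpha$.

Now take $r_a=\lceil M_a/2\rceil$ for all $a$. Then $d_{M_a}(r_a,j_a)=|r_a-j_a|$ for every $j$. Since $N$ is unchanged by sign changes of the coordinates, $\tilde d(r,j)=d(r,j)$. Thus $S(r)=Z$, so $\alpha\leq1/Z$. We conclude that $\alpha=1/Z$ and that $r$ is a center.

\textbf{Proof of statement 2.} By Lemma~\ref{lem:hist}, $\alpha=1/S(r)$. The matrix \eqref{eq:histmech} is therefore stochastic, and its diagonal entries are at least $\alpha$. Each column $j\neq r$ satisfies the $\epsilon$-DP constraints by the triangle inequality. Column $r$ equals $\alpha\bc$, with $\bc$ as in Lemma~\ref{lem:hist}, so it satisfies them too.

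\textbf{Proof of statement 3.} Let $\bP$ be optimal and put $x_j\triangleq(p_{j,j}-\delta)/(1-\delta)\geq\alpha$. Statement 1 of Theorem~\ref{thm:main} and \eqref{eq:rowsum} give, for a center $r$,
\[
1\geq\sum_j\rho^{d(r,j)}x_j\geq\alpha S(r)=1.
\]
Hence $x_j=\alpha$ for all $j$. If $\delta=0$, then \eqref{eq:rowsum} holds with equality for $\bP$, so $p_{r,j}=\alpha\rho^{d(r,j)}$. For $i$ on a shortest path from $r$ to $j$,
\[
\alpha\rho^{d(i,j)}\leq p_{i,j}\leq\rho^{-d(r,i)}p_{r,j}=\alpha\rho^{d(i,j)}.
\]

\textbf{Proof of statement 4.} We construct a strictly diagonally dominant matrix whose rows are linear combinations of the rows of an optimizer $\bP$. Such a matrix is nonsingular, and hence so is $\bP$. This extends the argument given for $M=4$ in \cite{rv}.

By the proof of statement 1 and reflection symmetry, the one or two middle vertices of the path are centers. Unless $M$ is odd and $i$ is the middle vertex, there is thus a center $r\neq i$. Let $k$ be the neighbor of $i$ in the direction of $r$. The row $P_i-\rho P_k$ is nonnegative and sums to $1-\rho$. By statement 3, its $i$th entry is $(1-\rho^2)\alpha$, which exceeds $(1-\rho)/2$ by assumption. This entry is therefore larger than the sum of the others.

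For odd $M$ and the middle vertex $r$, use the row
\[
R\triangleq(1+\rho^2)P_r-\rho(P_{r-1}+P_{r+1}).
\]
For $j<r$, statement 3 gives $p_{r,j}=\rho p_{r-1,j}$, so that $R_j=\rho(\rho p_{r,j}-p_{r+1,j})\leq0$. In the same way, $R_j\leq0$ for $j>r$. The entries of $R$ sum to $(1-\rho)^2>0$, and hence $R_r>\sum_{j\neq r}|R_j|$.

Finally, $1/\alpha<(1+\rho)/(1-\rho)$ for every $M$. Thus $(1+\rho)\alpha>1-\rho\geq\frac12$ when $\epsilon\geq\ln2$. For $M\leq4$, we have $1/\alpha\leq(1+\rho)^2<2(1+\rho)$.
\end{proof}

For comparison with statement 4, the general full-rank condition of \cite{rv} reads $\alpha>\frac12$ at $\delta=0$. It holds for all $M$ only when $\epsilon\geq\ln3$.

\begin{corollary}
For a sum query with range $[1:M]$ and sensitivity $\Delta$,
\[
p_e^*=(1-\delta)\Biggl(1-\frac{1}{\sum_{j=1}^Me^{-\epsilon\lceil d_M(1,j)/\Delta\rceil}}\Biggr),
\]
and
\[
\lim_{M\to\infty}p_e^*=\frac{2\Delta(1-\delta)}{e^\epsilon-1+2\Delta}.
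\]
\end{corollary}
\begin{proof}
Apply statement 1 with $N(u)=\lceil|u|/\Delta\rceil$. The sum in the denominator tends to $1+2\Delta/(e^\epsilon-1)$ if $\epsilon>0$, and to infinity if $\epsilon=0$.
\end{proof}

\section{Numerical results}\label{sec:num}

Two instances with seven answers show the scope of Theorem~\ref{thm:main}. All values below are exact.

\textbf{Example 1.} The bound \eqref{eq:packing} can be strict, so it does not account for \eqref{eq:graphlaw}. Let $G$ be the tree on $[1:7]$ with edges $13$, $23$, $34$, $45$, $56$, and $57$, and let $e^\epsilon=3$. The centers are $3$ and $5$, and $\alpha_G(\epsilon)=27/59$.

Let $\bQ$ be $\epsilon$-DP, and write $\gamma=\gamma(\bQ)$ and $\cU=\{1,2,3\}$. Then $Q_3(\cU)\geq5\gamma/3$. The constraint between rows $3$ and $4$ on the complement of $\cU$ gives $Q_4(\cU)\geq5\gamma-2$. The same bound holds for $Q_4(\{5,6,7\})$. Summing row $4$ gives $1\geq11\gamma-4$, that is, $\gamma\leq5/11$. This value is attained by
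\[
\bQ=\frac{1}{165}\begin{bmatrix}
75&25&25&25&9&3&3\\
25&75&25&25&9&3&3\\
25&25&75&25&9&3&3\\
9&9&27&75&27&9&9\\
3&3&9&25&75&25&25\\
3&3&9&25&25&75&25\\
3&3&9&25&25&25&75
\end{bmatrix}.
\]
By Theorem~\ref{thm:main}, the minimax error is $\frac{6}{11}(1-\delta)$ for every $\delta$. The bound \eqref{eq:packing} gives only $\frac{32}{59}(1-\delta)$.

\textbf{Example 2.} The analogue of \eqref{eq:graphlaw} for the average error under a uniform prior is false. Let $G$ be the star with hub $0$ and six leaves, and take $e^\epsilon=2$ and $\delta=1/6$. Every $\epsilon$-DP mechanism has $q_{j,j}\leq2q_{0,j}$, so its trace is at most $2$. Every mixture $(1-\delta)\bQ+\delta\bI$ thus has trace at most $17/6$.

Now let the hub report a uniformly random leaf. Let each leaf report itself with probability $1/2$ and each other leaf with probability $1/10$. By \eqref{eq:cols}, this mechanism is $(\epsilon,\delta)$-DP, and its trace is $3>17/6$. Its diagonal corresponds to $x_j=2/5$ at the leaves and $x_0=-1/5$ in \eqref{eq:target}. The example therefore also shows that the condition $\bx\geq0$ in Theorem~\ref{thm:main} cannot be removed.

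\section{Conclusion}

For every finite query, allowing an additive privacy slack $\delta$ multiplies the minimax probability of error by exactly $1-\delta$, and mixing an optimal pure mechanism with the identity achieves this value. The same reduction holds for input-dependent accuracy targets and for arbitrary families of privacy constraints. It gives explicit optimal mechanisms for all box queries and for histograms satisfying \eqref{eq:n0}.

For a general graph, the pure optimum is still given by an LP and not by a formula. We have not determined whether \eqref{eq:packing} is tight for all histograms below the threshold \eqref{eq:n0}.

\appendices

\section{Proof of Lemma~\ref{lem:sub}}\label{app:sub}

The linear term of \eqref{eq:Phi} contributes equally to both sides. Fix $t$, and write $i=i_t$ and $k=k_t$. If one of $\bb,\bc$ is at least the other in both coordinates $i$ and $k$, then term $t$ also contributes equally. Otherwise, we may assume that $b_i\leq c_i$ and $b_k\geq c_k$. The numbers
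\[
\ell_t(\bb\vee\bc)=c_i-e^{\epsilon_t}b_k,\qquad\ell_t(\bb\wedge\bc)=b_i-e^{\epsilon_t}c_k
\]
then lie in the interval $[\ell_t(\bb),\ell_t(\bc)]$ and have the same sum as its endpoints. The inequality for term $t$ follows from the convexity of $(\cdot)^+$.

\section{Proof of Lemma~\ref{lem:prune}}\label{app:prune}

Call $\bb\geq0$ a \emph{$v$-minimizer} if $b_v=1$ and $\Phi_\mu(\bb)=W_v$.

\textbf{Step 1: every $v$ has a minimizer $\bb\leq\one$.} Let $\bb$ be a $v$-minimizer, let $q_{v,j}>0$, and put $\bc\triangleq\bq^j/q_{v,j}$. Then $c_v=1$, and $\Phi_\mu(\bc)=W_jc_j$ by \eqref{eq:tightcols}. From \eqref{eq:Wbound} and $W_j\geq0$,
\[
\Phi_\mu(\bb\vee\bc)\geq W_j\max\{b_j,c_j\}\geq\Phi_\mu(\bc).
\]
Lemma~\ref{lem:sub} now gives $\Phi_\mu(\bb\wedge\bc)\leq\Phi_\mu(\bb)$. Hence $\bb\wedge\bc$ is again a $v$-minimizer. Repeating this for each $j$ with $q_{v,j}>0$ produces a $v$-minimizer $\bb$ such that $q_{v,j}\bb\leq\bq^j$ for all $j$. Since $\bQ$ is stochastic, summing over $j$ gives $\bb\leq\one$.

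\textbf{Step 2: a linear certificate at one vertex.} Fix $v$ and a $v$-minimizer $\bb\leq\one$. The number $W_v$ is the minimum of $\by^T\bc+\sum_t\mu_ts_t$ subject to $\bc\geq0$, $c_v=1$, $s_t\geq0$, and $s_t\geq\ell_t(\bc)$. LP duality provides $\lambda$ with $0\leq\lambda\leq\mu$ such that
\begin{equation}\label{eq:L}
L(\bc)\triangleq\by^T\bc+\sum_t\lambda_t\ell_t(\bc)\geq W_vc_v,\quad\forall\bc\geq0.
\end{equation}
We have $W_v\leq L(\bb)\leq\Phi_\mu(\bb)=W_v$, and the second inequality holds term by term. Therefore
\begin{equation}\label{eq:slack}
\lambda_t\ell_t(\bb)=\mu_t\bigl(\ell_t(\bb)\bigr)^+,\quad\forall t.
\end{equation}
If $k_t=v$, then $\ell_t(\bb)\leq1-e^{\epsilon_t}<0$, and \eqref{eq:slack} forces $\lambda_t=0$. The linear form $L(\bc)-W_vc_v$ has nonnegative coefficients by \eqref{eq:L}, and it vanishes at $\bb$. Since $b_v>0$, its coefficient of $c_v$ is zero. These two facts give
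\begin{equation}\label{eq:degree}
y_v+\sum_{t:\,i_t=v}\lambda_t=W_v.
\end{equation}

\textbf{Step 3: pruning at $v$ preserves every $W_j$.} Set $\mu'_t\triangleq\lambda_t$ if $i_t=v$, and $\mu'_t\triangleq\mu_t$ otherwise. Since $0\leq\lambda\leq\mu'\leq\mu$,
\begin{equation}\label{eq:sandwich}
W_vc_v\leq L(\bc)\leq\Phi_{\mu'}(\bc)\leq\Phi_\mu(\bc),\quad\forall\bc\geq0.
\end{equation}
Take any $\bc\geq0$ and let $\bb'\triangleq c_v\bb$. The vectors $\bb'$, $\bb'\wedge\bc$, and $\bb'\vee\bc$ all have $v$th entry $c_v$. By \eqref{eq:sandwich},
\[
\Phi_{\mu'}(\bb'\wedge\bc)\geq W_vc_v=\Phi_{\mu'}(\bb').
\]
Lemma~\ref{lem:sub}, applied to $\Phi_{\mu'}$, then gives $\Phi_{\mu'}(\bc)\geq\Phi_{\mu'}(\bb'\vee\bc)$.

If $\mu'_t<\mu_t$, then $i_t=v$, and $\ell_t(\bb)\leq0$ by \eqref{eq:slack}. Passing from $\bb'$ to $\bb'\vee\bc$ leaves entry $v$ fixed and lowers no entry, so $\ell_t(\bb'\vee\bc)\leq\ell_t(\bb')\leq0$. Thus every term whose multiplier was lowered vanishes at $\bb'\vee\bc$. For all $j$, it follows that
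\[
\Phi_{\mu'}(\bc)\geq\Phi_{\mu'}(\bb'\vee\bc)=\Phi_\mu(\bb'\vee\bc)\geq W_jc_j.
\]

\textbf{Step 4: iteration.} By Step 3 and $\Phi_{\mu'}\leq\Phi_\mu$, the function $\Phi_{\mu'}$ is nonnegative and has the same values $W_j$ as $\Phi_\mu$. The minimizers found in Step 1 remain minimizers for $\Phi_{\mu'}$. Steps 2 and 3 can therefore be applied to each $v\in\cM$ in turn. Processing $v$ changes only the multipliers with $i_t=v$, so it preserves the equalities \eqref{eq:degree} obtained at earlier vertices. The final multipliers $\nu$ satisfy \eqref{eq:nu1} and \eqref{eq:nu2}.

\section{Proof of Lemma~\ref{lem:hist}}\label{app:hist}

Throughout, $i$ and $k=i+\be_a-\be_b$ are adjacent histograms.

\textbf{Balancing does not decrease $S$.} We claim that
\begin{equation}\label{eq:schur}
i_a<i_b\quad\Longrightarrow\quad S(k)\geq S(i).
\end{equation}
Group the histograms $j$ by their entries outside $\{a,b\}$. Within a group, $(j_a,j_b)=(u,s-u)$ for a fixed $s\geq0$ and $u\in[0:s]$. Let
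\[
u_0\triangleq\frac{s+i_a-i_b}{2},\qquad\psi(x)\triangleq\rho^{\max\{|x|,\,|s-i_a-i_b|/2\}}.
\]
By the identity $|A|+|B|=\max\{|A-B|,|A+B|\}$, the contribution of this group to $S(i)$ is a positive constant times $\sum_{u=0}^s\psi(u-u_0)$. Its contribution to $S(k)$ is the same expression with $u_0+1$ in place of $u_0$. The difference of the two sums telescopes to $\psi(u_0+1)-\psi(s-u_0)$. If $i_a<i_b$, then $|u_0+1|\leq s-u_0$, so this difference is nonnegative. This proves \eqref{eq:schur}.

Moves with $i_b\geq i_a+2$ strictly decrease the sum of the squared entries, so they lead from any histogram to a balanced one. All balanced histograms are permutations of each other. Hence each of them is a center.

\textbf{The inequality $c_i\geq\rho c_k$.} Let $\Lambda\triangleq\{z\in\mathbb{Z}^K\mid\sum_hz_h=n\}$, and extend $d$ to $\Lambda$ as half the $\ell_1$ distance. Define
\[
g(i)\triangleq S(r)-S(i),\qquad\sigma(z)\triangleq\rho^{d(i,z)}-\rho^{1+d(k,z)}.
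\]
Both functions are nonnegative, and
\begin{equation}\label{eq:diff}
c_i-\rho c_k=\sigma(r)+g(i)-\rho g(k).
\end{equation}
If $i_a<i_b$, then $g(k)\leq g(i)$ by \eqref{eq:schur}, and \eqref{eq:diff} is nonnegative. Assume from now on that $i_a\geq i_b$.

We have $d(k,z)<d(i,z)$ only if $z_a>i_a$ and $z_b<i_b$. For every other $z\in\Lambda$,
\begin{equation}\label{eq:sigma}
\sigma(z)\geq(1-\rho)\rho^{d(i,z)}.
\end{equation}
Let $E(i)\triangleq\sum_{z\in\Lambda\setminus\cM}\rho^{d(i,z)}$. The total $S(i)+E(i)$ is finite and, by translation invariance, does not depend on $i$. Hence $g(i)=E(i)-E(r)$, and \eqref{eq:diff} becomes
\begin{equation}\label{eq:diff2}
c_i-\rho c_k=\sigma(r)+\sum_{z\in\Lambda\setminus\cM}\sigma(z)-(1-\rho)E(r).
\end{equation}

Let $m=i_h$ be a smallest entry of $i$. We bound two terms of \eqref{eq:diff2} from below. First, $r_a>i_a\geq i_b>r_b$ is impossible because $r$ is balanced, so \eqref{eq:sigma} applies to $r$. All entries of $i$ and $r$ are at least $m$, which gives $d(i,r)\leq n-Km$. Second, since $K\geq3$, there is an index $h'\notin\{a,h\}$. The point $z=i+(m+1)(\be_{h'}-\be_h)$ lies outside $\cM$ and has $z_a\leq i_a$ and $d(i,z)=m+1$. Thus \eqref{eq:sigma} applies to $z$ as well, and
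\begin{align}
\frac{c_i-\rho c_k}{1-\rho}&\geq\rho^{n-Km}+\rho^{m+1}-E(r)\nonumber\\
&\geq\rho^{(n+K)/(K+1)}-E(r).\label{eq:diff3}
\end{align}
The last step holds because $(n+K)/(K+1)$ is a convex combination of $n-Km$ and $m+1$.

It remains to bound $E(r)$. Every $z\in\Lambda\setminus\cM$ has a negative entry, so $d(r,z)\geq\lfloor n/K\rfloor+1>n/K$. Let $\eta\triangleq1/(2K+2)$. A point of $\Lambda$ is determined by its first $K-1$ entries, and therefore
\begin{align*}
E(r)&\leq\rho^{(1-\eta)n/K}\sum_{z\in\Lambda}\rho^{\eta d(r,z)}\\
&\leq\rho^{(1-\eta)n/K}\Bigl(\sum_{u\in\mathbb{Z}}e^{-\epsilon\eta|u|/2}\Bigr)^{K-1}\\
&\leq\rho^{(1-\eta)n/K}\Bigl(1+\frac{8(K+1)}{\epsilon}\Bigr)^{K-1}.
\end{align*}
Since
\[
\frac{(1-\eta)n}{K}=\frac{n+K}{K+1}+\frac{n-2K^2}{2K(K+1)},
\]
condition \eqref{eq:n0} implies $E(r)\leq\rho^{(n+K)/(K+1)}$. The right-hand side of \eqref{eq:diff3} is thus nonnegative, as required.

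\begin{thebibliography}{99}
\bibitem{dwork} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.
\bibitem{ghosh} A. Ghosh, T. Roughgarden, and M. Sundararajan, ``Universally utility-maximizing privacy mechanisms,'' \emph{SIAM J. Comput.}, vol.~41, no.~6, pp.~1673--1693, 2012.
\bibitem{gupte} M. Gupte and M. Sundararajan, ``Universally optimal privacy mechanisms for minimax agents,'' in \emph{Proc. PODS}, 2010.
\bibitem{brenner} H. Brenner and K. Nissim, ``Impossibility of differentially private universally optimal mechanisms,'' arXiv:1008.0256, 2010.
\bibitem{cormode} G. Cormode, T. Kulkarni, and D. Srivastava, ``Constrained private mechanisms for count data,'' \emph{IEEE Trans. Knowl. Data Eng.}, vol.~33, no.~2, pp.~415--430, 2021.
\bibitem{alvim} M. S. Alvim, M. E. Andr\'es, K. Chatzikokolakis, and C. Palamidessi, ``On the relation between differential privacy and quantitative information flow,'' arXiv:1109.6761, 2011.
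\bibitem{elsalamouny} E. ElSalamouny, K. Chatzikokolakis, and C. Palamidessi, ``A differentially private mechanism of optimal utility for a region of priors,'' in \emph{Proc. POST}, 2013.
\bibitem{holohan} N. Holohan, D. Leith, and O. Mason, ``Differentially private response mechanisms on categorical data,'' arXiv:1505.07254, 2015.
\bibitem{geng} Q. Geng and P. Viswanath, ``Optimal noise adding mechanisms for approximate differential privacy,'' arXiv:1305.1330, 2013.
\bibitem{awan} J. Awan and A. Ramasethu, ``Optimizing noise for $f$-differential privacy via anti-concentration and stochastic dominance,'' arXiv:2308.08343, 2023.
\bibitem{kadam} S. Kadam, A. Scaglione, N. Ravi, S. Peisert, B. Lunghino, and A. Shumavon, ``Optimum noise mechanism for differentially private queries in discrete finite sets,'' arXiv:2111.11661, 2021.
\bibitem{rv} B. Rassouli and M. Varasteh, ``Differentially private consistent release of counting queries,'' arXiv:2607.10952, 2026.
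\bibitem{kov} P. Kairouz, S. Oh, and P. Viswanath, ``The composition theorem for differential privacy,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~6, pp.~4037--4049, 2017.
\bibitem{lovasz} L. Lov\'asz, ``Connectivity in digraphs,'' \emph{J. Combin. Theory Ser. B}, vol.~15, pp.~174--177, 1973.
\bibitem{joo} A. Jo\'o, ``Greedoids from flames,'' arXiv:2008.09107, 2020.
\bibitem{drs} J. Dong, A. Roth, and W. J. Su, ``Gaussian differential privacy,'' \emph{J. Roy. Statist. Soc. Ser. B}, vol.~84, no.~1, pp.~3--37, 2022.
\end{thebibliography}

\end{document}
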